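# The Exact Sample Complexity of Turn-Based Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, how many episodes of self-play are needed to learn an $\varepsilon$-Nash equilibrium of a turn-based zero-sum Markov game with horizon $H$, $S$ states per step and $A$ actions. At a small constant failure probability, and for $\varepsilon$ below an inverse polylogarithmic threshold, the answer is
$$\Theta\Big(\frac{H^3SA}{\varepsilon^2}\,\min\{\log (SH),\,H\log A\}\Big).$$
For horizons $H\gtrsim\log_A S$ it is $\Theta(H^3SA\log(SH/\delta)/\varepsilon^2)$ at every small failure probability $\delta$. Markov decision processes can be learned with no logarithm of $S$, $A$ or $H$, so turn-based games are strictly harder. The upper bound combines an exploration design that loses no logarithmic factor, a recursion for the exponential moments of the error, and a screening step based on certainty equivalents.

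## 1 Introduction and related work

In a turn-based Markov game two players steer the same random process, and each state belongs to one of them. One player tries to maximize the total reward and the other tries to minimize it. We consider a learner who does not know the transition probabilities, controls both players for a number of episodes, and must then return a pair of policies that neither player can exploit by more than $\varepsilon$. The number of episodes this takes is the *sample complexity*.

When one player owns every state the game is a Markov decision process (MDP). For MDPs there is a lower bound of order $H^3SA\log(1/\delta)/\varepsilon^2$ [6], which was long matched only up to logarithmic factors [2, 18]. Zamir, Boone, Zurek and Chen [17] recently removed those factors for $\varepsilon\le 1/(S\log^2(eHSA))$ and $\delta\ge e^{-SAH}$. They also obtained regret $O(\sqrt{H^3SAK})$ over a large number $K$ of episodes. Exact rates are now known with an oblivious generative model too [19]. On the other hand, a slowly growing extra factor is unavoidable for time-homogeneous MDPs with bounded return [4].

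For games the exact rate has remained open. Up to logarithms, turn-based games are as easy as MDPs, both with a generative model [5, 15] and in self-play. In self-play, Liu, Yu, Bai and Jin [11], improving on Bai and Jin [3], need $O(H^3SA\,\iota/\varepsilon^2+H^3S^2A\,\iota^2/\varepsilon)$ episodes when there are $A$ joint actions per state, where $\iota\asymp\log(SAH/(\varepsilon\delta))$. The best lower bound we know of is the one inherited from MDPs. This leaves the question of whether any part of $\iota$ beyond $\log(1/\delta)$ is a real cost of having an opponent.

We show that part of it is, and we identify which part. An opponent can steer the play to the place where the learner is most wrong. The learner therefore pays the logarithm of the number of places that can be reached on purpose, which is roughly $\min\{SH,A^H\}$. It does not pay for a union bound over the actions at each place, or over time.

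The proofs use several existing ideas. Inverse-count exploration rewards appear in [13], and log-barrier exploration designs in [10]. Our exploration routine uses the Q-learning step sizes of Jin et al. [8] and a form of the quasi-optimism of Lee and Oh [9]. Bounding a maximum over policies by passing exponential moments through a Bellman recursion, at a cost of $\log A$ per step, is a technique of O'Donoghue [14], who also ranks actions by exponential-utility certainty equivalents. Discarding most actions after one round is in the spirit of [1], and we finish that step with median elimination [7]. The lower bound makes the learner solve many bandit problems at once, as Strehl, Li and Littman [16] do for a different performance criterion.

### 1.1 Summary of main results

Throughout, $\Lambda=\min\{\log(SH),H\log A\}$.

- We give a polynomial-time algorithm that needs $O(H^3SA(\Lambda+\log(1/\delta))/\varepsilon^2)$ episodes whenever $\varepsilon\le 1$ and $\varepsilon\log^3(SAH/\varepsilon)\le1$. Its lower-order term is nearly linear in $S$.
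- We prove that $\Omega(H^3SA\Lambda/\varepsilon^2)$ episodes are necessary, even if the value of the game is known. To our knowledge this is the first separation between the minimax rates of turn-based games and MDPs. Self-play regret is likewise $\Omega(\min\{HK,\sqrt{H^3SAK\Lambda}\})$.
- For $H\gtrsim\log_AS$ the sample complexity is $\Theta(H^3SA\log(SH/\delta)/\varepsilon^2)$. The same rate holds for general-sum turn-based games with any number of players.

## 2 Turn-based Markov games

The states are divided into layers $\mathcal S_1,\dots,\mathcal S_H$ of size $S$, followed by a terminal state $\bot$. Each state is owned by Max or by Min and has $A$ actions, where $A,H\ge2$. We write $x=(s,a)$ for a state-action pair and $X=SAH$ for the number of pairs.

An episode starts at $s_1\sim\rho$. At step $h$ the owner of $s_h$ picks an action, which gives a pair $x_h$. Max receives $r(x_h)\in[0,1]$ from Min, and $s_{h+1}\sim P_{x_h}$. The owners and rewards are known, while $P$ and $\rho$ are not. We write $P_xV$ and $\rho V$ for expectations of a function $V$, and all value functions vanish at $\bot$.

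Policies may be randomized and may depend on the history of the episode. A joint policy $\pi=(\mu,\nu)$ consists of a policy for Max and one for Min. Its expected total reward is $J(\pi)$, and its duality gap is
$$\mathrm{Gap}(\mu,\nu)=\sup_{\mu'}J(\mu',\nu)-\inf_{\nu'}J(\mu,\nu').$$

### 2.1 Sample complexity

A learner plays joint policies for a possibly random number of episodes and then returns $\hat\pi$. It is *$(\varepsilon,\delta)$-PAC* if, in every game, $\mathrm{Gap}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$. The sample complexity $\mathcal N(\varepsilon,\delta)$ is the infimum, over such learners, of the worst-case expected number of episodes. The *self-play regret* of policies $\pi_1,\dots,\pi_K$ is $\sum_k\mathrm{Gap}(\pi_k)$. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants.

## 3 Cover and screen

The algorithm first learns how to collect data that covers every joint policy. It then draws fresh data and solves the game backwards. This section describes the steps, and the proofs are in the appendix.

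Here and in Appendix A we divide the rewards by $H$, so that values lie in $[0,1]$. The parameters are
$$\tau=\frac{\varepsilon}{400H},\qquad L=\Lambda+\log\frac1\delta,\qquad \ell=\log\frac H\tau,\qquad \iota=C_2\log\frac{X}{\tau\delta},$$
$$B=H\iota\ell,\qquad c=\max\{B,\;C_0L/\tau\}.$$
The universal constants $C_0$, $C_1$ (used below) and $C_2$ are chosen sufficiently large, in that order.

### 3.1 Covering the game

We want sample sizes $m_x$ such that every joint policy $\pi$ satisfies
$$\mathbb E_\pi\min\Big\{1,\ \sum_{h=1}^H\frac{c}{m_{x_h}}\Big\}\le17\tau, \tag{1}$$
where $c/0=\infty$. Exploring with inverse-count rewards achieves this, but summing the rewards costs a logarithm. We pay that logarithm only in a short first round. Each later round improves the coverage by a factor of two, and then the logarithm is of a constant.

Given numbers $\kappa_x\in[0,1]$, the learner can *thin* the game. After playing $x$, with probability $\kappa_x$ it abandons the episode and records $\bot$ as the next state. Let $\tilde P$ be the thinned kernel and $\tilde q^\pi(x)$ the probability that $\pi$ plays $x$ in the thinned game.

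The routine $\mathrm{Explore}(\kappa,N,T)$ takes base counts $N_x\ge B$ and runs $T$ thinned episodes. It keeps a visit count $n_x$ and an average $Y_x$, both initially zero. Before episode $k$ it sets
$$U_k(x)=\min\Big\{1,\ \frac{2B}{N_x+n_x}+\frac{10H\iota}{n_x}+Y_x\Big\},\qquad U_k(s)=\max_aU_k(s,a).$$
It plays a maximizing action at every state, whoever owns it. After the episode, for each recorded transition $x\to s'$, it increments $n_x$ and sets
$$Y_x\leftarrow(1-\alpha_{n_x})Y_x+\alpha_{n_x}U_k(s'),\qquad \alpha_n=\frac{H+1}{H+n}.$$
It returns the vector $N+n$.

### 3.2 Few actions

If $A\le SH^3$, we form empirical kernels $\hat P_x$ from $m_x$ fresh samples and solve the empirical game by backward induction. That is, $\hat Q(x)=r(x)+\hat P_x\hat V$, with $\hat Q(x)=r(x)$ if $m_x=0$. The owner of $s$ picks her best action $\hat\pi(s)$ according to $\hat Q$, and $\hat V(s)=\hat Q(s,\hat\pi(s))$.

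The error can be controlled in two ways. A union bound costs $\log X\lesssim\log(SH)$, and an exponential-moment recursion costs $H\log A$. The smaller of the two gives $\Lambda$.

### 3.3 Many actions

If $A>SH^3$, a union bound over the actions is too expensive. We use the samples only to make a shortlist, which is small enough to be examined again at much higher accuracy.

We need the following consequence of median elimination [7, Theorem 10] and Hoeffding's inequality. Consider $k$ arms with payoffs in $[0,1]$ and means $Q(a)$, and let $\eta\le1$ and $\delta'\le1/2$. There is a routine, $\mathrm{Select}$, that makes at most $O(k\log(1/\delta')/\eta^2)$ pulls. It returns an arm $\hat a$ and an average $\hat v$ of fresh payoffs of that arm, and with probability at least $1-\delta'$,
$$\max_aQ(a)-\eta\ \le\ \hat v\ \le\ Q(\hat a)+\eta. \tag{2}$$

Let $m(s)=\sum_am_{(s,a)}$, and call $s$ *starved* if $m(s)<cA$. At a starved state we pick any action and set $\hat V(s)=0$ and $\eta(s)=1$.

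At any other Max state we compute the index
$$I(x)=r(x)-\frac1\tau\log\big(\hat P_x\,e^{-\tau\hat V}\big)-\frac{c}{m_x}, \tag{3}$$
with $I(x)=-\infty$ if $m_x=0$. The logarithmic term is a risk-averse certainty equivalent, so each action is penalized according to its own variance. We keep the $k=\lfloor A/H^3\rfloor$ actions of largest index. On these we run $\mathrm{Select}$ with payoffs $r(x)+\hat V(s')$ and
$$\eta(s)=\frac1H\Big(\tau+\frac{cA}{m(s)}\Big),\qquad \delta'=\frac{\delta}{4SH}.$$
Its output defines $\hat\pi(s)$ and $\hat V(s)$.

Min states are treated in the same way after the *reflection* that replaces $r$ by $1/H-r$ and, on layer $h$, replaces $\hat V$ by $(H-h+1)/H-\hat V$.

### 3.4 Sample complexity analysis

**Algorithm 1 (Cover and screen).**

1. Set $N^0=\mathrm{Explore}(0,B,\lceil C_1BX\ell/\tau\rceil)$ and $\kappa_x=B/N^0_x$.
2. For $i=1,\dots,\lceil\log_2(c/B)\rceil$, set $N^i=\mathrm{Explore}(\kappa,N^{i-1},\lceil C_12^{i-1}BX/\tau\rceil)$. Let $N$ be the last vector obtained.
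3. Let $K$ be the number of episodes so far and $\bar\pi$ the uniform mixture of the $K$ policies played. Set $m_x=\lfloor N_x/8\rfloor$ if $N_x\ge16c$, and $m_x=0$ otherwise.
4. Play $\bar\pi$ for $K$ episodes without thinning. Build $\hat P_x$ from the first $m_x$ transitions out of $x$.
5. For $h=H,\dots,1$, compute $\hat\pi$ and $\hat V$ on layer $h$ as in Section 3.2 or 3.3. In the latter case, play $\lceil K/H\rceil$ episodes that follow $\bar\pi$ up to layer $h$, and let $\mathrm{Select}$ choose the action at the state reached.

If step 4 or 5 runs short of samples, the algorithm returns an arbitrary policy.

**Theorem 1.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm 1 is $(\varepsilon,\delta)$-PAC. It always uses at most*
$$C\,\frac{H^3SA\,(\Lambda+\log(1/\delta))}{\varepsilon^2}\Big(1+\varepsilon\log^3\frac{SAH}{\varepsilon}\Big)$$
*episodes, where $C$ is universal.*

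The proof shows that steps 1–3 achieve (1), and that step 5 leaves Bellman residuals of order $c/m_x$ plus $\tau$ times a variance. The variances along a trajectory sum to a constant, so the gap is of order $\tau$.

In a general-sum game each player has her own known reward in $[0,1]$. An $\varepsilon$-Nash equilibrium is then a joint policy from which no player gains more than $\varepsilon$ by deviating.

**Corollary 1.** *With $\log(SH)$ in place of $\Lambda$, the bound of Theorem 1 is attainable for $\varepsilon$-Nash equilibria of general-sum turn-based games with any number of players.*

## 4 Lower bound

**Theorem 2.** *There is a universal $c_0>0$ such that the following hold for $S,H\ge8$, $A\ge2$, $\varepsilon\le c_0H$ and $\delta\le c_0$.*

1. *$\mathcal N(\varepsilon,\delta)\gtrsim H^3SA\Lambda/\varepsilon^2$.*
2. *If $S\le A^{\lfloor H/4\rfloor}$, then $\mathcal N(\varepsilon,\delta)\gtrsim H^3SA\log(SH/\delta)/\varepsilon^2$.*
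3. *For every $K$, every learner has expected self-play regret $\gtrsim\min\{HK,\sqrt{H^3SAK\Lambda}\}$ in some game.*

In the hard games Min chooses one of many gadgets. Each gadget either hides a slightly better action for both players or hides none. The two advantages cancel, so all gadgets have the same value. If Max overlooks a hidden action, however, Min can go to that gadget and use hers. The learner must therefore be highly confident about nearly every gadget that it believes to be empty, and this costs a logarithm.

Theorems 1 and 2 together give the rates stated in the abstract.

## 5 Conclusions

An opponent multiplies the sample complexity of episodic reinforcement learning by $\min\{\log(SH),H\log A\}$. When the horizon is long, further players add nothing more.

Three questions remain. Our bounds match only when $\varepsilon\log^3(SAH/\varepsilon)\lesssim1$. For short horizons, where $S>A^{\lfloor H/4\rfloor}$, we have matched them only when $\log(1/\delta)\lesssim\Lambda$. Finally, for self-play regret we prove the lower bound but not a matching upper bound.

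## A Proof of Theorem 1

Given the output $\hat V$, which lies in $[0,(H-h+1)/H]$ on layer $h$, define
$$Q(x)=r(x)+P_x\hat V,\qquad \sigma^2(x)=\mathrm{Var}_{P_x}(\hat V).$$
We call $(\hat V,\hat\pi)$ *$\theta$-accurate* if there is a function $d$ from pairs to $[0,\infty]$ such that, with $\beta=d+4\tau\sigma^2$:

- $Q(x)-\hat V(s)\le\beta(x)$ for every pair $x=(s,a)$ at a Max state;
- $\hat V(s)-Q(x)\le\beta(x)$ for every pair at a Min state;
- $|Q(x)-\hat V(s)|\le\beta(x)$ whenever $a=\hat\pi(s)$;
- $\mathbb E_\pi\min\{1,\sum_hd(x_h)\}\le\theta$ for every joint policy $\pi$.

We often use $e^u\le1+u+u^2$ for $|u|\le1$. We also use the following bounds for an adapted sequence $y_k\in[0,1]$ with conditional means $\bar y_k$. Each fails with probability at most $e^{-\iota}$:
$$\sum_ky_k\le2\sum_k\bar y_k+\iota,\qquad\quad \sum_ky_k\ge\frac12\sum_k\bar y_k-\iota. \tag{4}$$
They follow from $e^y\le1+2y$, $e^{-y}\le1-y/2$ and Markov's inequality.

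*Proof of Theorem 1.* Let $\bar q(x)$ be the probability that $\bar\pi$ plays $x$. By Lemma 4,
$$K\lesssim (B\ell+c)X/\tau,$$
and except with probability $4XKe^{-\iota}$, condition (1) holds and every nonzero $m_x$ satisfies $c\le m_x\le K\bar q(x)/2$. Condition on such an outcome of steps 1–3.

Generate the transitions of step 4 from independent stacks of i.i.d. samples, one stack for each pair. Use a second family of stacks for the pulls of $\mathrm{Select}$. Consider the *ideal* algorithm that is handed the first $m_x$ entries of each stack in the first family, and all the pulls that $\mathrm{Select}$ requests. Its samples are independent across pairs, so $\hat V$ on later layers is independent of the samples of layer $h$.

By Lemmas 2 and 3, the ideal output is $69\tau$-accurate with probability at least $1-\delta/2$. Lemma 1 then bounds its gap by $4\cdot69\tau+80\tau\le400\tau$, which is $\varepsilon$ in the original scale.

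The real algorithm agrees with the ideal one unless it runs short of samples.

- In step 4, a pair with $m_x>0$ receives a binomial number of visits with mean at least $2m_x$. By the Chernoff bound it receives fewer than $m_x$ with probability at most $e^{-c/4}\le e^{-\iota}$.
- In step 5, a state that is not starved receives a binomial number of visits with mean at least $2m(s)/H$. By Lemma 3 it needs at most $m(s)/H$. It runs short with probability at most $e^{-cA/(4H)}\le e^{-\iota}$.

The total failure probability is at most $\delta/2+6XKe^{-\iota}$. Since $L\le\iota$, the number $K$ is at most $\iota$ times a fixed polynomial in $X/\tau$. The failure probability is therefore at most $\delta$ when $C_2$ is large.

The algorithm uses at most $4K$ episodes, and
$$K\lesssim\frac{XL}{\tau^2}+\frac{XH\iota\ell^2}{\tau}\lesssim\frac{H^3SAL}{\varepsilon^2}+\frac{H^3SA\,\iota\ell^2}{\varepsilon}.$$
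The theorem follows from $\ell\lesssim\log(SAH/\varepsilon)$ and $\iota\lesssim L\log(SAH/\varepsilon)$. ∎

### A.1 Proof of the residual lemma

**Lemma 1.** *Let $d\ge0$ and $\beta=d+4\tau\sigma^2$, and let $\pi$ satisfy $\mathbb E_\pi\min\{1,\sum_hd(x_h)\}\le\theta$.*

1. *If every pair that $\pi$ can play has $\hat V(s)-Q(x)\le\beta(x)$, then $J(\pi)\ge\rho\hat V-2\theta-40\tau$.*
2. *If every such pair has $Q(x)-\hat V(s)\le\beta(x)$, then $J(\pi)\le\rho\hat V+2\theta+40\tau$.*

*In particular, a $\theta$-accurate output has gap at most $4\theta+80\tau$.*

*Proof.* Let $t$ be the first step $h$ with $\sum_{j\le h}d(x_j)>1$, or $t=H+1$ if there is none. The event $\{h<t\}$ is determined once $x_h$ is chosen. Both $\mathbb P(t\le H)$ and $\mathbb E\sum_{h<t}d(x_h)$ are at most $\theta$.

Put $\Sigma=\mathbb E\sum_{h<t}\sigma^2(x_h)$. In case 1, telescoping up to $t$ gives
$$\rho\hat V-J(\pi)\le\mathbb E\sum_{h<t}\big(\hat V(s_h)-Q(x_h)\big)+\mathbb P(t\le H)\le2\theta+4\tau\Sigma.$$
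To bound $\Sigma$, telescope the squares and use $u^2-v^2\le2(u-v)_+$ on $[0,1]$:
$$\Sigma\le1+\mathbb E\sum_{h<t}\big(\hat V(s_h)^2-(P_{x_h}\hat V)^2\big)\le1+2\,\mathbb E\sum_{h<t}\big(r(x_h)+\beta(x_h)\big)\le5+8\tau\Sigma.$$
Hence $\Sigma\le10$, which proves case 1. Case 2 follows by the reflection of Section 3.3, which preserves $\sigma^2$.

For the last claim write $\hat\pi=(\hat\mu,\hat\nu)$. Apply case 1 to every $(\hat\mu,\nu')$ and case 2 to every $(\mu',\hat\nu)$. ∎

### A.2 Proof of the lemma for few actions

**Lemma 2.** *If $A\le SH^3$ and (1) holds, the ideal output is $18\tau$-accurate with probability at least $1-\delta/2$.*

*Proof.* Let $\xi=\hat Q-Q$ and
$$Z(x)=\big(|\xi(x)|-c/m_x-4\tau\sigma^2(x)\big)_+,$$
with $Z(x)=0$ if $m_x=0$. The three residual conditions hold with $d(x)=c/m_x+Z(x)$. By (1), it suffices to show that $\sup_\pi\mathbb E_\pi\sum_hZ(x_h)\le\tau$.

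Given the later layers, $\xi(x)$ is the average of $m_x$ i.i.d. centered variables with variance $\sigma^2(x)$ and range of length at most one.

*Case $\Lambda=\log(SH)$.* Each such variable $z$ has $\mathbb Ee^{\pm\tau z}\le e^{\tau^2\sigma^2(x)}$. Therefore
$$\mathbb P\big(|\xi(x)|>\tau\sigma^2(x)+c/m_x\big)\le2e^{-\tau c}.$$
We have $X\le(SH)^4$ and $\tau c\ge C_0\log(SH/\delta)$. A union bound gives $Z\equiv0$ with probability at least $1-\delta/2$.

*Case $\Lambda=H\log A$.* Given the later layers, Hoeffding's lemma gives $\mathbb Ee^{\pm c\xi(x)}\le e^{c^2/(8m_x)}$. Since
$$e^{cZ(x)}\le1+e^{-c^2/m_x}\big(e^{c\xi(x)}+e^{-c\xi(x)}\big),$$
the conditional expectation of $e^{cZ(x)}$ is at most $3$.

The supremum to be bounded equals $\rho D$, where $D(s)=\max_a\{Z(s,a)+P_{(s,a)}D\}$. The term $P_{(s,a)}D$ depends only on later layers. Bounding the maximum by a sum and applying Jensen's inequality,
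$$\mathbb Ee^{cD(s)}\le3\sum_a\mathbb Ee^{cP_{(s,a)}D}\le3\sum_a\sum_{s'}P_{(s,a)}(s')\,\mathbb Ee^{cD(s')}.$$
By induction and Jensen's inequality again, $\mathbb Ee^{c\rho D}\le(3A)^H$. So with probability at least $1-\delta/2$,
$$\rho D\le\frac{H\log(3A)+\log(2/\delta)}{c}\le\tau. \qquad ∎$$

### A.3 Proof of the screening lemma

**Lemma 3.** *If $A>SH^3$ and (1) holds, the ideal output is $69\tau$-accurate with probability at least $1-\delta/2$. At each state $s$, $\mathrm{Select}$ makes at most $m(s)/H$ pulls.*

*Proof.* Here $\Lambda=\log(SH)$, so $\tau c\ge C_0\log(SH/\delta)$.

*Number of pulls.* We have $\eta(s)^2\ge4\tau cA/(H^2m(s))$ and $k\le A/H^3$. The number of pulls is thus at most a universal constant times $m(s)\log(1/\delta')/(\tau cH)$. This is at most $m(s)/H$ when $C_0$ is large.

*Tails of the index.* Fix a Max state that is not starved, and condition on the later layers. For a pair with $m=m_x>0$, put $z_i=P_x\hat V-\hat V(s_i')$, where the $s_i'$ are its samples. Then
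$$I(x)-Q(x)=-\frac1\tau\log\Big(\frac1m\sum_ie^{\tau z_i}\Big)-\frac cm.$$

Suppose $I(x)>Q(x)$. The first term on the right is at most one, so $c/m\le1$, and
$$\sum_i(e^{\tau z_i}-1)<-m(1-e^{-\tau c/m})\le-\tau c/2.$$
The function $g(u)=\exp(-(e^u-1)/2)$ has $g''=(e^{2u}/4-e^u/2)g$, so it is concave for $u\le\log2$. Hence $\mathbb Eg(\tau z_i)\le g(0)=1$. Markov's inequality for $\prod_ig(\tau z_i)$ gives
$$\mathbb P\big(I(x)>Q(x)\big)\le e^{-\tau c/4}. \tag{5}$$

For the other tail put $\zeta_i=z_i+\tau z_i^2$. Then $Q(x)-I(x)\le(c+\sum_i\zeta_i)/m$. Moreover $\mathbb E\zeta_i=\tau\sigma^2(x)$ and $\mathbb E\zeta_i^2\le2\sigma^2(x)$, so $\mathbb Ee^{\tau\zeta_i}\le e^{3\tau^2\sigma^2(x)}$. With $b(x)=2c/m_x+4\tau\sigma^2(x)$, this gives
$$\mathbb P\big(I(x)<Q(x)-b(x)\big)\le e^{-\tau c}. \tag{6}$$

*The shortlist.* Let $x^\circ$ maximize $Q-b$ over the pairs at this state. It does not depend on the samples of this layer. Apply (6) to $x^\circ$, and apply Markov's inequality and (5) to the number of pairs with $I>Q$. Except with probability $e^{-\tau c}+2H^3e^{-\tau c/4}$, we have $I(x^\circ)\ge Q(x^\circ)-b(x^\circ)$ and fewer than $k$ pairs have $I>Q$.

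On this event the shortlist contains a pair $x$ with $Q(x)\ge Q(x^\circ)-b(x^\circ)$. Either $x^\circ$ itself is listed, or some listed pair has $Q(x)\ge I(x)\ge I(x^\circ)$. When (2) also holds, we obtain
$$\max_a\{Q(s,a)-b(s,a)\}-\eta(s)\ \le\ \hat V(s)\ \le\ Q(s,\hat\pi(s))+\eta(s).$$

Min states follow by reflection, and at starved states $|Q-\hat V|\le1=\eta(s)$. A union bound over the $SH$ states shows that, with probability at least $1-\delta/2$, the three residual conditions hold with $d(x)=2c/m_x+\eta(s)$.

*The sum along a trajectory.* Every state has an action with $m_x\le m(s)/A$. Take any $\pi$ and modify it to play that action at the first starved state it meets. Then (1) shows that $\pi$ meets a starved state with probability at most $17\tau$. Modifying $\pi$ to play that action at step $h$ instead gives $\mathbb E_\pi\min\{1,cA/m(s_h)\}\le17\tau$. Therefore
$$\mathbb E_\pi\min\Big\{1,\sum_h\eta(s_h)\Big\}\le17\tau+\tau+17\tau.$$
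By (1), the terms $2c/m_x$ contribute at most another $34\tau$. ∎

### A.4 Proof of the coverage lemma

For a thinned game and counts $N$, define
$$W_N(s)=\max_a\min\{1,\ B/N_{(s,a)}+\tilde P_{(s,a)}W_N\}.$$
This function is nonincreasing in $N$.

**Lemma 4.** *Steps 1–3 use $K\lesssim(B\ell+c)X/\tau$ episodes. Except with probability $4XKe^{-\iota}$, condition (1) holds and every nonzero $m_x$ satisfies $c\le m_x\le K\bar q(x)/2$.*

*Proof.* The bound on $K$ is a geometric sum. In the rest of this proof, hidden constants do not depend on $C_1$ or $C_2$.

Since $L\le\iota$, every call has length $T$ with $T/(X\iota)\lesssim C_1(H\ell^2+1/\tau)/\tau$. Hence $\log(e+T/(X\iota))\lesssim\ell\log C_1$. For a call with base counts $N$, Lemma 5 then gives
$$T\rho W_{N+n}\lesssim B\sum_x\log(1+n_x/N_x)+BX\log C_1. \tag{7}$$

*Step 1.* Here $N_x=B$ and $\sum_xn_x\le HT$. By Jensen's inequality the sum in (7) is $\lesssim X\ell\log C_1$. Thus $\rho W_{N^0}\le\tau$ in the unthinned game, provided $C_1$ is large.

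Now thin with $\kappa_x=B/N_x^0$. By backward induction, the probability of abandoning an episode started at $s$ is at most the unthinned $W_{N^0}(s)$. So every policy is abandoned with probability
$$\sum_x\tilde q^\pi(x)\kappa_x\le\tau. \tag{8}$$

*Step 2.* Let $F(N)=\sup_\pi\sum_x\tilde q^\pi(x)/N_x$. By (8), $F(N^0)\le\tau/B$. For $N\ge N^0$ we have $B/N_x+\tilde P_xW_N\le\kappa_x+(1-\kappa_x)=1$. The truncation in $W_N$ is therefore inactive in the thinned game, and $\rho W_N=BF(N)$.

Suppose $F(N^{i-1})\le f:=2^{1-i}\tau/B$. Call $i$ has length $T=\lceil C_1X/f\rceil$. In each of its episodes, the sum of $B/(HN_x^{i-1})$ over the recorded pairs lies in $[0,1]$ and has conditional mean at most $Bf/H$. By (4),
$$\sum_xn_x/N_x^{i-1}\le2Tf+H\iota/B\le5C_1X.$$
By Jensen's inequality the sum in (7) is at most $X\log(1+5C_1)$. Hence $F(N^i)\lesssim f\log(C_1)/C_1$, which gives $F(N^i)\le f/2$ for large $C_1$. By induction, the final counts satisfy $F(N)\le\tau/c$.

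*Step 3.* The total number of recorded visits to $x$ is $N_x-B$. Thinning only lowers visit probabilities, so (4) gives $N_x-B\le2K\bar q(x)+\iota$. If $N_x\ge16c$, it follows that
$$c\le N_x/16\le m_x\le K\bar q(x)/2.$$
For every $x$ we thus have $\min\{1,c/m_x\}\le16c/N_x$. Couple an episode with its thinned version. By (8),
$$\mathbb E_\pi\min\Big\{1,\sum_h\frac c{m_{x_h}}\Big\}\le\tau+16cF(N)\le17\tau.$$

Each call contributes failure probability at most $(XT+2)e^{-\iota}$, and step 3 contributes $Xe^{-\iota}$. ∎

### A.5 Proof of the exploration lemma

**Lemma 5.** *Except with probability $(XT+1)e^{-\iota}$, the final counts $n$ of $\mathrm{Explore}(\kappa,N,T)$ satisfy*
$$T\rho W_{N+n}\lesssim B\sum_x\log(1+n_x/N_x)+H\iota X\log\Big(e+\frac{T}{X\iota}\Big).$$

*Proof.* Suppose $x$ has been visited $j\ge1$ times, in episodes $k_1,\dots,k_j$, with next states $s_1',\dots,s_j'$. Then
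$$Y_x=\sum_{i\le j}\alpha_j^iU_{k_i}(s_i'),\qquad \alpha_j^i=\alpha_i\prod_{l=i+1}^j(1-\alpha_l).$$
These weights satisfy $\sum_{i\le j}\alpha_j^i=1$. By [8, Lemma 4.1], they also satisfy $\alpha_j^i\le2H/j$ and $\sum_{j\ge i}\alpha_j^i=1+1/H$.

*Optimism up to a factor of two.* Let $W_k$ be $W_{N+n}$ evaluated at the counts before episode $k$. It is determined by the past and is nonincreasing in $k$. Put $\varphi(w)=(w+w^2)/2$ and
$$\zeta_i=\varphi\big(W_{k_i}(s_i')\big)-\varphi\big(\tilde P_xW_{k_i}\big),$$
with $\zeta_i=0$ if there is no $i$th visit.

Condition on the history just before $s_i'$ is drawn, and let $v$ be the variance of $W_{k_i}(s_i')$. Then $\mathbb E\zeta_i=v/2$, $\mathbb E\zeta_i^2\le9v/4$ and $|\zeta_i|\le1$. Hence $\mathbb Ee^{-\lambda\zeta_i}\le1$ for $0\le\lambda\le1/5$. For fixed $x$ and $j$, take $\lambda_i=j\alpha_j^i/(10H)$. Except with probability $e^{-\iota}$,
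$$\sum_{i\le j}\alpha_j^i\zeta_i\ge-\frac{10H\iota}{j}.$$

Suppose this holds for all $x$ and all $j\le T$. We show by induction on $k$ that $U_k(s)\ge\varphi(W_k(s))$ for every state. For a pair with $j\ge1$ earlier visits,
$$Y_x+\frac{10H\iota}j\ge\sum_{i\le j}\alpha_j^i\,\varphi(\tilde P_xW_{k_i})\ge\varphi(\tilde P_xW_k).$$
Since $\varphi$ is increasing and $2$-Lipschitz on $[0,1]$, with $\varphi(1)=1$, this yields
$$U_k(x)\ge\varphi\big(\min\{1,\ B/(N_x+j)+\tilde P_xW_k\}\big).$$
The same holds for an unvisited pair, where $U_k(x)=1$. Maximizing over the actions completes the induction.

In particular $U_k\ge W_k/2$. Let $u_h=\sum_kU_k(s_h^k)$, where $s_h^k=\bot$ after abandonment. By (4), except with probability $e^{-\iota}$,
$$u_1\ge\tfrac14T\rho W_{N+n}-\tfrac12\iota.$$

*Summing the bonuses.* The policy is greedy, and each recorded transition is reused with total weight at most $1+1/H$. Therefore
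$$u_h\le\Big(1+\frac1H\Big)u_{h+1}+\sum_{x\text{ in layer }h}\ \sum_{j=0}^{n_x-1}\Big(\frac{2B}{N_x+j}+\min\Big\{1,\frac{10H\iota}{j}\Big\}\Big).$$
Unrolling this recursion and comparing the sums with integrals gives
$$u_1\lesssim B\sum_x\log\Big(1+\frac{n_x}{N_x}\Big)+H\iota\sum_x\log\Big(e+\frac{n_x}{H\iota}\Big).$$
The lemma follows from Jensen's inequality and $\sum_xn_x\le HT$. ∎

### A.6 Proof of Corollary 1

Only players who own a state can deviate, and there are at most $SH$ of them. Take $L=\log(SH/\delta)$. Steps 1–4 do not use rewards and are unchanged.

In step 5, keep one value function $\hat V_i$ for each such player. At each state choose $\hat\pi(s)$ by the rule for Max, applied to the owner's reward and value function. Set every $\hat V_i(s)$ to that player's empirical payoff for $\hat\pi(s)$. Use $\hat P$ for this when $A\le SH^3$. Otherwise use the fresh samples behind $\hat v$ in $\mathrm{Select}$, and set $\hat V_i=0$ at starved states.

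The first case of Lemma 2 and the Hoeffding step in Lemma 3 allow an additional union bound over the players, after increasing $C_0$ and the final sample size in $\mathrm{Select}$ by constant factors. Hence, for each player $i$:

- $|Q_i(x)-\hat V_i(s)|\le\beta_i(x)$ on the pairs of $\hat\pi$;
- $Q_i(x)-\hat V_i(s)\le\beta_i(x)$ on all pairs at her own states.

By Lemma 1, $\hat\pi$ gives her at least $\rho\hat V_i-178\tau$, and any deviation gives her at most $\rho\hat V_i+178\tau$. ∎

## B Proof of Theorem 2

Rewards are now on their original scale.

### B.1 The hard games

Set
$$H_0=\lfloor H/4\rfloor,\qquad S_0=\min\{\lfloor S/4\rfloor,A^{H_0}\},\qquad G=\big\lfloor\lfloor S/4\rfloor/S_0\big\rfloor,\qquad M=S_0H_0.$$
Then $GM\ge SH/128$. We also have $\log M\ge\Lambda/8$. Indeed, either $M\ge A^{H_0}\ge A^{H/8}$, or $M\ge\max\{4,SH/64\}\ge(SH)^{1/4}$.

The game consists of $G$ disjoint groups, and it starts at the root of a uniformly random group. For $H_0$ steps Min moves down a deterministic tree with $S_0$ leaves. Each leaf is the first state of a corridor of $H_0$ Min states, similar to the waiting states of [6]. In a corridor, action 1 advances and the other actions exit. At the last state all actions exit.

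Every corridor state has its own *gadget*, so there are $M$ gadgets per group. A gadget has one Max state and one Min state, and an exit leads to each with probability $1/2$. Gadget $g$ has a parameter $\vartheta_g\in\{0,1,\dots,A\}$. Action $a$ leads to an absorbing good state with probability
$$\tfrac12+\Delta\mathbf 1\{a=\vartheta_g\}\ \text{ at the Max state},\qquad \tfrac12-\Delta\mathbf 1\{a=\vartheta_g\}\ \text{ at the Min state},$$
where $\Delta\le1/4$. Otherwise it leads to an absorbing bad state.

The only reward is $1$ in the good state at steps $h\ge2H_0+2$. There are $H'\ge H/4$ such steps. Each layer uses at most $3GS_0+2\le S$ states. Every gadget has value $H'/2$, and so does the game.

Given a policy $\mu$ for Max, fix one history leading to the Max state of each gadget $g$. Let $\hat a_g$ be a most likely action of $\mu$ after that history. Call $g$ *missed* if $\vartheta_g\notin\{0,\hat a_g\}$, and let $\Phi$ be the fraction of groups that contain a missed gadget.

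Min can go to a missed gadget whenever her group has one, and can play $\vartheta_g$ in any gadget where it is nonzero. The good state then has probability at most $1/2$ in every group, and at most $1/2-\Delta/4$ in a group with a miss. Hence, for every $\nu$,
$$\mathrm{Gap}(\mu,\nu)\ge H\Delta\Phi/16. \tag{9}$$

Let $n_{g,a}$ count the plays of action $a$ in gadget $g$. Each episode contributes one such play. We will use $\mathrm{kl}(\frac12,\frac12\pm\Delta)\le4\Delta^2$.

### B.2 Proof of the theorem

Let $\gamma=e^{-8}/16$ and $c_0=\gamma/128$.

*Part 1.* Take $\Delta=32\varepsilon/(\gamma H)\le1/4$. Suppose a learner uses at most $GMA\log M/(32\Delta^2)$ episodes in expectation in every game. Under the prior of Lemma 6 we have $\mathbb E\Phi\ge2\gamma$, and hence $\mathbb P(\Phi\ge\gamma)\ge\gamma>\delta$. By (9), the event $\Phi\ge\gamma$ implies a gap of at least $2\varepsilon$, so the learner is not $(\varepsilon,\delta)$-PAC. The claim follows from the bounds on $GM$ and $\log M$.

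*Part 2.* Here $G=1$ and $\Lambda\gtrsim\log(SH)$. It remains to obtain the $\log(1/\delta)$ term, for which we use the standard change of measure [6, 12]. Keep the same $\Delta$, and let $\mathbb P_0$ be the law when all parameters are zero.

In the game whose only nonzero parameter is $\vartheta_g=a$, inequality (9) forces a PAC learner to have $\mathbb P(\hat a_g\ne a)\le\delta$. For each $g$, at least $A-1$ actions have $\mathbb P_0(\hat a_g\ne a)\ge1/2$. For these actions, the chain rule and data processing for relative entropy give
$$4\Delta^2\,\mathbb E_0n_{g,a}\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$
Sum over $g$ and $a$, and combine with part 1.

*Part 3.* Take $\Delta=\min\{1/4,\sqrt{GMA\log M/(32K)}\}$, and return the joint policy of a uniformly random episode. By Lemma 6 and (9), its expected gap under the prior is at least $\gamma H\Delta/8$. The expected regret is $K$ times this expected gap. ∎

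### B.3 Proof of the missed-gadget lemma

**Lemma 6.** *Draw the $\vartheta_g$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,A\}$. If the expected number of episodes is at most $T=GMA\log M/(32\Delta^2)$, then $\mathbb E\Phi\ge e^{-8}/8$.*

*Proof.* Condition on the learner's transcript, including its internal randomness. The likelihood factorizes over the gadgets, so the $\vartheta_g$ are independent under the posterior.

Let $p_g$ be the posterior probability that $\vartheta_g=0$. Let $R_{g,a}$ be the likelihood ratio of $\vartheta_g=a$ against $\vartheta_g=0$. The posterior probability that $g$ is missed is
$$u_g=\frac{p_g}A\sum_{a\ne\hat a_g}R_{g,a}.$$
By the arithmetic-geometric mean inequality and $A-1\ge A/2$,
$$\log\frac1{u_g}\le\log\frac2{p_g}+\frac2A\sum_a(\log R_{g,a})_-.$$

Write $\mathbb E_g$ for expectation given $\vartheta_g=0$. We have $\mathbb E_g[1/p_g]=2$, so $\mathbb E_g\log(2/p_g)\le\log4$. Also $\mathbb E_g(\log R_{g,a})_+\le\mathbb E_gR_{g,a}\le1$. Wald's identity gives $-\mathbb E_g\log R_{g,a}\le4\Delta^2\,\mathbb E_gn_{g,a}$. Together these yield
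$$\mathbb E_g\log\frac1{u_g}\le4+\frac{8\Delta^2}A\sum_a\mathbb E_gn_{g,a}.$$

Since $\mathbb E_gn_{g,a}\le2\,\mathbb En_{g,a}$, the average of the right side over all $GM$ gadgets is at most
$$4+\frac{16\Delta^2T}{GMA}=4+\frac12\log M.$$
Now choose $g$ uniformly at random. Given $\vartheta_g=0$, Markov's inequality shows that $u_g\ge e^{-8}/M$ with probability at least $1/2$. Unconditionally, this has probability at least $1/4$.

Let $f_j$ be the fraction of gadgets in group $j$ with $u_g\ge e^{-8}/M$. By posterior independence, that group contains a missed gadget with posterior probability at least
$$1-\exp(-e^{-8}f_j)\ge e^{-8}f_j/2.$$
The average of the $f_j$ has expectation at least $1/4$, so $\mathbb E\Phi\ge e^{-8}/8$. ∎
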